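# A Short Proof of the 1.043 Bound for Nested Lot-Sizing with a Fixed Base Period

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns the choice of reorder intervals in a multi-stage production system with constant demand. A set $N$ of $n$ products forms an acyclic network, with an arc $(i,j)\in A$ when product $i$ is used to make product $j$. Ordering product $i$ every $T_i$ time units costs $K_i/T_i+H_iT_i$ per unit time, where $K_i,H_i\ge 0$ reflect the ordering and holding costs. Orders can be placed only at multiples of a fixed base period, which we take as the unit of time. The best stationary and nested policy then solves

$$
(P_{NS})\qquad
\begin{aligned}
\min\ \ & G(T)=\sum_{i\in N}\Big(\frac{K_i}{T_i}+H_iT_i\Big)\\
&T_i/T_j\in\{1,2,\dots\}\ \text{ if }(i,j)\in A,\\
&T_i\in\{1,2,\dots\}\ \text{ for each } i.
\end{aligned}
$$

The standard approach is to relax divisibility to $T_i\ge T_j$, solve the resulting convex program, and round. Two guarantees have been obtained in this way.

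1. Roundy [9, 10] and Maxwell and Muckstadt [6] round to powers of two and lose a factor of at most $3/(2\sqrt2)\approx1.06$.
2. Teo and Bertsimas [12, Theorem 6] tighten the relaxation and choose at random between the intervals $1,2,4,8,\dots$ and $1,3,6,12,\dots$. They lose a factor of at most $1.043$.

Teo and Bertsimas also give a 96.9% guarantee for the one-warehouse multi-retailer problem (OWMR). Their journal article [13] gives a 95.8% guarantee against dynamic policies for joint replenishment. For the latter problem, Segev [11] has since developed an approximation scheme. Our interest is in general networks and in the gap to the relaxation.

The proof in [12] has three ingredients. A structural lemma moves the relaxed intervals below 3 to integers. Two nonlinear distribution functions, with a separate rule for the interval 2, make the ordering and holding costs grow by the same factor. That factor is then maximized over each of two ranges.

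We show that none of these steps is needed. It suffices to multiply the relaxed solution by the target ratio and round it without bias. The holding cost then grows by exactly that ratio, and a single linear identity controls the ordering cost. Our contributions are as follows:

1. For $(P_{NS})$ on any network, we prove the bound $59/(40\sqrt2)<1.043$ against the relaxation of [12]. The proof consists of Lemma 1 and a table with three rows. It uses no optimality conditions or calculus, and it applies to every feasible solution of the relaxation. The same table bounds the original algorithm of [12].
2. With one more term in the rounding sequence, we recover the randomized linear-time 96.9% guarantee for (OWMR), measured against integer-ratio policies with a fixed base period.
3. We deduce the 95.8% guarantee against dynamic joint replenishment policies that order at multiples of the base period.

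The relaxation, the two families of intervals, their probabilities, and the use of one random threshold for all products are due to Teo and Bertsimas, and we do not improve their bounds. Unbiased rounding and scaling before rounding are familiar devices (see Raghavan and Thompson [8]). Unbiased rounding to powers of two and to other grids is also used in distributed learning [1, 3]. The identity in Lemma 1 is the one behind the usual proof of the Kantorovich inequality [4]. What we add is the combination of these tools that replaces the analysis in [12].

## 2 Unbiased rounding and lot-sizing problems

In this section we describe the rounding and the one identity needed to analyze it.

Let $1=s_0=s_1\le s_2\le\cdots$ be integers with $s_k<s_{k+2}$ for all $k$. Select a parity at random: *even* with probability $p\in(0,1)$, and *odd* otherwise. Let $V_k$ be whichever of $s_k,s_{k+1}$ has an index of the selected parity, and put $m_k=E[V_k]$. Then

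$$
(V_k,V_{k+1})=
\begin{cases}
(s_k,\ s_{k+2}) & \text{if the parity of } k \text{ is selected},\\
(s_{k+1},\ s_{k+1}) & \text{otherwise.}
\end{cases}
\tag{1}
$$

Hence $V_k\le V_{k+1}$, and $1=m_0<m_1<\cdots$ is unbounded.

> **Algorithm R** (with parameters $s$, $p$ and $\rho\ge1$):
> Select the parity and, independently, a uniform $U\in[0,1)$. For $m_k\le y<m_{k+1}$ define
> $$X(y)=\begin{cases}V_{k+1}&\text{if } U<\dfrac{y-m_k}{m_{k+1}-m_k},\\[1ex] V_k&\text{otherwise.}\end{cases}$$
> Given intervals $T_i\ge1$, return $T_i^o=X(\rho T_i)$ for every $i$.

For every outcome, $X$ is nondecreasing and its values are terms of $s$ of the selected parity.

**Lemma 1.** *Let $m_k\le y<m_{k+1}$ and $(a,b,c)=(s_k,s_{k+1},s_{k+2})$. Let $w$ be the probability that the parity of $k+1$ is selected. Then $E[X(y)]=y$ and*

$$
y+ac\,E\Big[\frac1{X(y)}\Big]=M_k,\qquad\text{where }\ M_k=w\Big(b+\frac{ac}{b}\Big)+(1-w)(a+c).
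\tag{2}
$$

**Proof:** Since $U$ is independent of the parity,
$$E[X(y)]=m_k+\frac{y-m_k}{m_{k+1}-m_k}\,(m_{k+1}-m_k)=y.$$
By (1), $X(y)=b$ if the parity of $k+1$ is selected, and $X(y)\in\{a,c\}$ otherwise. The function $x+ac/x$ equals $a+c$ at both $a$ and $c$. Taking its expectation at $x=X(y)$ gives (2). $\square$

## 3 The 1.043 bound for the fixed base period model

For $t\ge1$ let

$$
r(t)=\max\Big\{\frac{3-t}{2},\ \frac{5-t}{6},\ \frac1t\Big\}.
$$

This convex function is $1/t$ with its arcs over $[1,2]$ and $[2,3]$ replaced by their chords. In particular, $r(t)=1/t$ on $\{1,2\}\cup[3,\infty)$. The relaxation of $(P_{NS})$ used in [12] is

$$
(P_R')\qquad
\begin{aligned}
\min\ \ & G'(T)=\sum_{i\in N}\big(K_i\,r(T_i)+H_iT_i\big)\\
&T_i\ge T_j\ \text{ if }(i,j)\in A,\qquad T_i\ge1\ \text{ for each } i.
\end{aligned}
$$

The three terms of the maximum give, for all $t\ge1$ and $a>0$,

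$$
t+2r(t)\ge3,\qquad t+6r(t)\ge5,\qquad t+2a^2r(t)\ge t+\frac{2a^2}{t}\ge2\sqrt2\,a.
\tag{3}
$$

Averaging the first two with weights $3/4$ and $1/4$ gives $t+3r(t)\ge 3.5$.

We run Algorithm R with

$$
s=(1,1,2,3,4,6,8,12,\dots),\qquad p=0.7,\qquad \rho=\frac{2.95}{2\sqrt2}=\frac{59}{40\sqrt2}=1.04298\ldots,
$$

where $s_{k+2}=2s_k$ for $k\ge2$.

**Theorem 2.** *Let $T$ be any feasible solution of $(P_R')$. With these parameters, Algorithm R returns a feasible solution $T^o$ of $(P_{NS})$ such that*

$$
E[T_i^o]=\rho\,T_i,\qquad E[1/T_i^o]\le\rho\,r(T_i)\qquad\text{for every } i.
$$

*Hence $E[G(T^o)]\le\rho\,G'(T)$. For an optimal $T$, the expected cost is at most $1.043$ times the value of $(P_R')$.*

**Proof:** The terms of even index are $1,2,4,8,\dots$ and those of odd index are $1,3,6,12,\dots$. In both lists each term divides the next. Since $X$ is nondecreasing, $T^o$ is feasible.

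We claim that for every $k$ and every $t\ge1$, in the notation of Lemma 1,

$$
M_k\le\rho\,\big(t+ac\,r(t)\big).
\tag{4}
$$

For $k\ge2$ we have $c=2a$ and $\{b,\,ac/b\}=\{3a/2,\,4a/3\}$. Thus $b+ac/b=17a/6$ and $M_k=(3-w/6)a$. Together with (3), this gives the following table.

| $k$ | $(a,b,c)$ | $w$ | $M_k$ | lower bound on $t+ac\,r(t)$ |
|---|---|---|---|---|
| $0$ | $(1,1,2)$ | $0.3$ | $3$ | $3$ |
| $1$ | $(1,2,3)$ | $0.7$ | $3.65$ | $3.5$ |
| $\ge2$ | $(a,b,2a)$ | $\ge0.3$ | $\le2.95\,a$ | $2\sqrt2\,a$ |

The ratios of the last two columns are $1$, $73/70=1.04285\ldots$, and at most $\rho$. This proves (4).

Now apply Lemma 1 with $y=\rho T_i$. It gives $E[T_i^o]=\rho T_i$ and

$$
\rho T_i+ac\,E[1/T_i^o]=M_k\le\rho T_i+ac\,\rho\,r(T_i).
$$

Cancelling $\rho T_i$ and dividing by $ac$ completes the proof. $\square$

**De-randomization.** For a given parity, each $T_i^o$ changes at most once as $U$ crosses $[0,1)$. There are therefore at most $2(n+1)$ outcomes, and the cheapest costs at most $\rho\,G'(T)$. Sorting the $n$ thresholds and updating one cost term at each finds it in $O(n\log n)$ operations.

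**The original algorithm.** Theorem 6 of [12] is phrased for its Algorithm D, and (4) proves that statement as well. Algorithm D takes an optimal solution with coordinates in $\{1,2\}\cup[3,\infty)$ and leaves the value 1 unchanged. It gives any other coordinate $t$ the distribution of $X(y)$, with $y$ chosen so that $E[X(y)]/t=t\,E[1/X(y)]$. Call this common value $\theta$. Since $r(t)=1/t$, (2) and (4) give
$$\theta\,(t+ac/t)=M_k\le\rho\,(t+ac/t),$$
so $\theta\le\rho$.

## 4 The 96.9% bound for the (OWMR) problem

In this section a warehouse, indexed by $0$, supplies $n\ge1$ retailers. In Roundy's model [9], the best integer-ratio policy solves

$$
(P_{OWMR})\qquad
\begin{aligned}
\min\ \ &\frac{K_0}{T_0}+\sum_{i=1}^n\Big(\frac{K_i}{T_i}+H_iT_i+g_i\max(T_0,T_i)\Big)\\
&T_0,\dots,T_n\in\{1,2,\dots\},\qquad T_i\mid T_0\ \text{ or }\ T_0\mid T_i\ \text{ for each } i,
\end{aligned}
$$

where $K_i,H_i\ge0$ and $g_i>0$. Two retailers may now use the intervals 2 and 3 at the same time, so we repeat the term 2 in the sequence. Let

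$$
s=(1,1,2,2,3,4,6,8,12,\dots),\qquad p=\frac12,\qquad \rho_1=\frac{35}{24\sqrt2}=1.03119\ldots,
$$

where $s_{k+2}=2s_k$ for $k\ge3$.

**Lemma 3.** *With these parameters, $E[X(\rho_1t)]=\rho_1t$ and $E[1/X(\rho_1t)]\le\rho_1r(t)$ for all $t\ge1$.*

**Proof:** As in Theorem 2, it suffices to check (4) with $\rho_1$ in place of $\rho$. For $k=0,1$ we have $ac=2$ and $M_k=3$. For $k=2$ we have $ac=6$ and $M_k=5$. For $k\ge3$ we have $ac=2a^2$ and $M_k=(3-1/12)a=\rho_1\cdot2\sqrt2\,a$. The three inequalities in (3) cover these three cases. $\square$

As in [12], we treat small values of $T_0$ separately, but we solve those cases exactly. Running times count arithmetic operations, comparisons, square roots, logarithms and integer parts at unit cost.

**Theorem 4.** *A randomized algorithm finds, in $O(n)$ operations, a feasible solution of $(P_{OWMR})$ whose expected cost is at most $\rho_1$ times the optimum. Here $1/\rho_1>0.969$.*

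**Proof:** We compute five policies and return the cheapest.

For each $T_0\in\{1,2,3,4\}$ the problem separates by retailer. By convexity, a best $T_i$ is either a divisor of $T_0$ or a positive multiple of $T_0$ adjacent to $\sqrt{K_i/(H_i+g_i)}$. These four cases are thus solved exactly in $O(n)$ operations.

For the fifth policy, apply Algorithm R to an optimal solution $T$ of

$$
\min\Big\{K_0r(T_0)+\sum_{i=1}^n\big(K_ir(T_i)+H_iT_i+g_i\max(T_0,T_i)\big):\ T_0\ge5,\ T_i\ge1\Big\}.
\tag{5}
$$

Since $\rho_1T_0\ge5=m_5$, we have $T_0^o\ge V_5$. For odd parity, all intervals are powers of two. For even parity, they lie in $\{1,2,3,6,12,\dots\}$ and $T_0^o\ge6$. In both cases $T^o$ is feasible.

Monotonicity gives $\max(T_0^o,T_i^o)=X(\rho_1\max(T_0,T_i))$. By Lemma 3, the expected cost is therefore at most $\rho_1$ times the value of (5). That value is a lower bound on the cost of every feasible policy with $T_0\ge5$, and the guarantee follows.

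It remains to solve (5) in linear time. We use median search, following Queyranne [7] and Lu and Posner [5]. Let $l_i\le u_i$ be the smallest minimizers over $t\ge1$ of $K_ir(t)+(H_i+g_i)t$ and $K_ir(t)+H_it$ respectively, with $u_i=\infty$ if the latter has none. Each takes $O(1)$ operations to find.

Given $T_0=x$, a best $T_i$ is the point of $[l_i,u_i]$ nearest to $x$. The resulting total cost is convex in $x\ge5$. Each retailer's share has the form $\alpha/x+\beta x+\gamma$ on each of the ranges separated by $l_i$ and $u_i$.

Maintain an interval containing a minimizer. Evaluate the one-sided derivatives at the median of the breakpoints inside it, and discard at least half of those breakpoints. Retailers with no breakpoint left inside are merged into a single expression $\alpha/x+\beta x+\gamma$. With linear-time selection [2], each round takes time proportional to the number of breakpoints left, so the total is $O(n)$. The final expression is minimized in closed form. $\square$

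## 5 Extensions

Two further results of Teo and Bertsimas follow from the same estimates.

1. **Long intervals** [12, Theorem 7]. Suppose that $T$ is feasible for $(P_R')$ and that $T_i\ge\sqrt6$ for all $i$. Use the parameters of Section 4. Then $\rho_1T_i>5/2=m_3$, so $T_i^o\ge V_3$. The output therefore lies entirely in $\{2,4,8,\dots\}$ or entirely in $\{3,6,12,\dots\}$, and is feasible for $(P_{NS})$. By Lemma 3, its expected cost is at most $\rho_1G'(T)$.

   The figure 1.031 in [12] must be read as $\rho_1$ to three decimals. Indeed, take two products with costs $x/t+t/x$ at interval $x$, where $t=3\sqrt2$ and $t=4\sqrt2$. The best policy within either family costs exactly $\rho_1$ times the relaxed optimum.

2. **Dynamic joint replenishment** [13]. Items $1,\dots,n$ start with no stock, may be ordered at integer times, and must never run short. Item $i$ pays $K_i$ per order and at least $H_i\tau^2$ in holding costs over a gap of length $\tau$ between orders. A joint cost $K_0$ is paid whenever anything is ordered. The nested policies are described by $(P_{NS})$ with arcs $(i,0)$ and $H_0=0$. We check that $(P_R')$ is also a lower bound for dynamic policies.

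   Fix any policy and an integer horizon $L$. Let $n_i$ count the orders of item $i$ in $[0,L)$, and let $n_0$ count the times at which anything is ordered. Since $r$ is a decreasing bijection from $[1,\infty)$ onto $(0,1]$, we can define $T_i$ by $r(T_i)=n_i/L$. Then $T_i\ge T_0\ge1$.

   The orders of item $i$ cut $[0,L)$ into gaps of integer lengths $\tau_1,\dots,\tau_{n_i}$. By convexity,
   $$
   r\Big(\sum_j\frac{\tau_j^2}{L}\Big)\le\sum_j\frac{\tau_j}{L}\,r(\tau_j)=\frac{n_i}{L}=r(T_i),
   $$
   so $\sum_j\tau_j^2/L\ge T_i$. The average cost over $[0,L)$ is thus at least $G'(T)$. Applied to an optimal solution of $(P_R')$, Theorem 2 gives a stationary policy within a factor $\rho$ of every such dynamic policy, and $1/\rho>0.958$.

## References

1. A. Beznosikov, S. Horváth, P. Richtárik and M. Safaryan. On biased compression for distributed learning, arXiv:2002.12410, 2020.
2. M. Blum, R. Floyd, V. Pratt, R. Rivest and R. Tarjan. Time bounds for selection, *Journal of Computer and System Sciences*, 7, 448–461, 1973.
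3. S. Horváth, C.-Y. Ho, L. Horváth, A.N. Sahu, M. Canini and P. Richtárik. Natural compression for distributed deep learning, arXiv:1905.10988, 2019.
4. L.V. Kantorovich. Functional analysis and applied mathematics, *Uspekhi Matematicheskikh Nauk*, 3(6), 89–185, 1948.
5. L. Lu and M. Posner. Approximation procedures for the one-warehouse multi-retailer system, *Management Science*, 40, 1305–1316, 1994.
6. W.L. Maxwell and J.A. Muckstadt. Establishing consistent and realistic reorder intervals in production-distribution systems, *Operations Research*, 33, 1316–1341, 1985.
7. M. Queyranne. Finding 94%-effective policies in linear time for some production/inventory systems, unpublished manuscript, 1987.
8. P. Raghavan and C. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs, *Combinatorica*, 7, 365–374, 1987.
9. R.O. Roundy. 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems, *Management Science*, 31, 1416–1430, 1985.
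10. R.O. Roundy. A 98%-effective lot-sizing rule for a multi-product, multi-stage production/inventory system, *Mathematics of Operations Research*, 11, 699–727, 1986.
11. D. Segev. Near-optimal dynamic policies for joint replenishment in continuous/discrete time, arXiv:2506.18491, 2025.
12. C.-P. Teo and D. Bertsimas. Improved randomized approximation algorithms for lot-sizing problems, *Proc. 5th IPCO Conference*, 359–373, 1996.
13. C.-P. Teo and D. Bertsimas. Multistage lot sizing problems via randomized rounding, *Operations Research*, 49, 599–608, 2001.
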